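# The Price of Unknown Edge Variances in Graph Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracy–Widom tests compare two populations of graphs after dividing each edgewise difference by its standard deviation. Their power guarantees are stated in terms of the spectral norm $\theta$ of the standardised mean difference. If the variances are known, $m$ graphs per population suffice to detect $\theta$ of order $m^{-1/2}$. We ask how much of this guarantee any test can retain when the variances are unknown.

We answer the question for pairs of block models on $n$ vertices that share an unknown partition into at most $r$ blocks of arbitrary sizes, with edge probabilities at most $1/2$. For $m=1$, the minimax value of $\theta^2$ has order $\log r+r^2/n$. For every $m\ge2$, we determine it up to logarithmic factors and find four regimes, with transitions at $r=n^{1/2}$, $n^{3/5}$ and $n^{2/3}$. Without block structure, unknown variances cost a factor of order $n^{1/4}$ in $\theta$ for every $m\geq 2$, however large. The results are information-theoretic, and our tests are not claimed to be efficient.

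## 1 Introduction

Edge probabilities in a network can vary widely, so it is natural to standardise the edges before comparing two networks. Ghoshdastidar and von Luxburg (2018) build a test on this idea. Given graphs $G,H$ with population adjacencies $P,Q$, they consider

$$C_{ij}=\frac{(A_G)_{ij}-(A_H)_{ij}}{\sqrt{(n-1)v_{ij}}},\qquad v_{ij}=P_{ij}(1-P_{ij})+Q_{ij}(1-Q_{ij}).$$

Their theorem gives asymptotic power one when $\|\mathbb E C\|_2\ge4+\omega(n^{-2/3})$. Since $v$ is unknown, their practical test replaces it by a block model estimate, motivated by the weak regularity lemma. The theorem does not cover this replacement.

Later work justifies plug-in statistics under assumptions that make estimation accurate. Chen, Zhou and Lin (2019) obtain the analogous guarantee for several graphs, provided that all edge probabilities are estimated uniformly to within $o_p(n^{-2/3})$. Fu et al. (2022) analyse a related statistic for balanced models with $O(n^{1/6-\tau})$ blocks, $\tau>0$. Such results leave open whether a better estimator, or a different test, could attain the guarantee in general. Minimax rates are known for unstandardised distances, including the Frobenius and operator norms (Ghoshdastidar et al., 2020) and other entrywise norms (Chatterjee et al., 2023; Dan, 2026). Variance profiles have also been studied in low-rank estimation (Guionnet et al., 2022; Landa and Kluger, 2023).

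The closest phenomenon occurs in distribution testing, where frequent elements can conceal differences among rare ones (Batu et al., 2013; Chan et al., 2014; Lam-Weil et al., 2019). This produces an exponent $3/4$ in the dimension for Hellinger closeness testing (Diakonikolas and Kane, 2016) and for product distributions (Canonne et al., 2017). Our rate for unstructured graphs is a spectral counterpart of that exponent. To our knowledge, the rates under an unknown partition are new.

We make three contributions.

1. For every $m\ge2$ and every number of blocks, we find the minimax standardised separation up to logarithmic factors (Section 4). The two intermediate regimes need a new construction, in which a sparse random matching conceals a rank-one sign pattern.
2. For $m=1$, we find the separation up to constants (Section 5). No constant can replace 4 in a guarantee that is uniform in the number of blocks, even for dense graphs.
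3. The same proofs give the corresponding rates for an entrywise Hellinger distance.

**Notation.** We put $L=\log n$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $K,K_1,K_2$ denote sufficiently large absolute constants. Throughout, $n$ exceeds an absolute constant. A *pair* is a set $e=\{i,j\}$ of two distinct vertices. For an array $x$ and an index set $S$, we write $x(S)=\sum_{e\in S}x_e$. We set $0/0=0$.

## 2 Problem Statement

In the model $\mathrm{IER}(P)$, each pair $e$ is an edge independently with probability $P_e$. We observe independent graphs $G_1,\dots,G_m\sim\mathrm{IER}(P)$ and $H_1,\dots,H_m\sim\mathrm{IER}(Q)$ on a set $V$ of $n$ vertices.

A partition of $V$ into blocks divides the pairs into *cells*, according to the blocks containing their endpoints. For $2\le r\le n$, let $\mathcal M_r$ consist of all $(P,Q)$ with entries in $[0,1/2]$ that are constant on the cells of a common partition with at most $r$ blocks. A test may depend on $r$ but not on the partition. The class $\mathcal M_n$ imposes no block structure. Define

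$$\theta(P,Q)=\|\mathbb EC\|_2=\left\|\left(\frac{P_{ij}-Q_{ij}}{\sqrt{(n-1)v_{ij}}}\right)_{i,j}\right\|_2 .$$

Within $\mathcal M_r$, we test

$$\mathcal H_0:P=Q\qquad\text{against}\qquad\mathcal H_1:\theta(P,Q)\ge t .$$

The minimax separation $\theta_*=\theta_*(n,m,r)$ is the infimum of the $t$ for which some test has worst-case type-I and type-II errors summing to at most $1/3$.

We also use the Hellinger-type quantity $\mathsf H=m\sum_e(\sqrt{P_e}-\sqrt{Q_e})^2$. Since $v_e\ge(P_e+Q_e)/2$, bounding the spectral norm by the Frobenius norm gives

$$m\theta^2\le 8\mathsf H/(n-1).\tag{1}$$

We prove the upper bounds of Theorems 2 and 3 for $\mathsf H$ and the lower bounds for $\theta$. Both theorems therefore also hold with $m\theta^2$ replaced by $\mathsf H/n$.

## 3 Testing with known variances

We first record the benchmark, which follows from a standard net argument. All proofs are in Appendix A.

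**Proposition 1 (Oracle separation).** *Suppose that the entries of $P,Q$ are at most $1/2$ and that $v$ is known. For every $m\ge1$, some test has level $0.01$ and has power at least $0.99$ whenever $m\theta^2\ge K$.*

This requires neither block structure nor a lower bound on the density. Hence $\sqrt m\,\theta_*$ measures the loss relative to the oracle guarantee.

## 4 Testing populations of graphs $(m>1)$

**Theorem 2 (Minimax separation for $m\ge2$).** *Let*

$$\Psi(n,r)=1+\min\left\{\Big(\frac{r^2}{n}\Big)^{3/4},\ r^{1/4}+\frac r{\sqrt n}\right\}.$$

*For all $m\ge2$ and $2\le r\le n$,*

$$L^{-7}\,\Psi(n,r)\ \lesssim\ m\,\theta_*^2\ \lesssim\ L^{7}\,\Psi(n,r).$$

*For $r=n$ there are no logarithmic factors: $\theta_*\asymp n^{1/4}/\sqrt m$.*

The four regimes are as follows.

| Number of blocks | Order of $\Psi$ |
|---|---|
| $r\le n^{1/2}$ | $1$ |
| $n^{1/2}\le r\le n^{3/5}$ | $r^{3/2}n^{-3/4}$ |
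| $n^{3/5}\le r\le n^{2/3}$ | $r^{1/4}$ |
| $n^{2/3}\le r\le n$ | $r\,n^{-1/2}$ |

Thus the oracle rate is attainable up to logarithms with $\sqrt n$ blocks, and it fails by a power of $n$ with $n^{1/2+\epsilon}$ blocks. More graphs do not remove the loss, because the least favourable edge probabilities scale as $1/m$.

The regimes have the following informal explanation. The hard alternatives place a rank-one sign pattern on cells of very small variance, and mix these with cells containing about one observed edge each. A test can look for pairs that appear in both halves of the sample, and this gives the rate $r/\sqrt n$ in the last regime. However, the adversary can spend order $r$ blocks on a random matching of high-probability pairs. When $r<n^{2/3}$, the repetitions on this matching outnumber the informative ones, which raises the rate to $r^{1/4}$. When $r<n^{3/5}$, searching over partitions does better. The main work in the upper bound is to show that no block model conceals repetitions much better than a matching does.

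## 5 Testing two graphs $(m=1)$

**Theorem 3 (Minimax separation for $m=1$).** *For $2\le r\le n$,*

$$\theta_*^2(n,1,r)\asymp\log r+\frac{r^2}n .$$

*Moreover, let $r\ge4$. For every test, there is $(P,Q)\in\mathcal M_r$ with $Q_e=1/4$ and $P_e\in\{1/8,1/4,3/8\}$ for all $e$, and with $\theta^2\gtrsim\log r+r^2/n$, at which the power exceeds the test's level by at most $o(1)$.*

The corresponding value of $\mathsf H$ is $n\log r+r^2$. This is the quantity that governs block model estimation (Gao, Lu and Zhou, 2015).

**Remark 4 (An example with five blocks).** If probabilities up to $0.99$ are allowed, five blocks already defeat the constant 4. For each $j\ne1$, draw $(P_{1j},Q_{1j})$ independently and uniformly from $\{0.01,0.99\}^2$, and set all other probabilities to $1/2$. The matrix $\mathbb EC$ is a weighted star, so in probability

$$\theta^2\to\frac{0.98^2}{4\cdot0.0099}>24.$$

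Yet $G$ and $H$ are marginally independent $G(n,1/2)$ graphs. Hence no valid test based on the graphs alone is uniformly consistent against $\theta\ge4.9$. This does not contradict the theorem of Ghoshdastidar and von Luxburg, whose statistic uses the true variances.

## 6 Concluding remarks

A power guarantee of constant order in $\sqrt m\,\|\mathbb EC\|_2$ needs structural assumptions. Neither the regularity lemma nor better community detection can supply it for general IER graphs.

Our lower bounds for $m\ge2$ use sparse graphs, and several of the constructions use blocks of size one. Balanced models may have different rates. Most of our tests use exhaustive search. The rates attainable in polynomial time, and the exact logarithmic factors in Theorem 2, remain open.

# Appendix

## A Proofs for results

We say that a test *detects* a set of alternatives if it has level $0.05$ under every $P=Q$ and power at least $0.95$ on that set. The tests are calibrated by edgewise symmetry under the null, which is also used by Auerbach (2022). Multiplying statistics from two halves of the sample follows Ghoshdastidar et al. (2020).

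If $X$ is a sum of independent Bernoulli variables, the bounds $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ give

$$\mathbb P(X\ge2\mathbb EX+t)\le e^{-t},\qquad\mathbb P(\mathbb EX\ge2X+2t)\le e^{-t}.\tag{2}$$

If $g$ is a linear combination of independent fair signs with variance at most one, then $\mathbb Ee^{ag^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$.

### A.1 Proof of Proposition 1

Take a $1/4$-net of the unit sphere with at most $9^n$ points. For each $u$ in the net, let

$$Z_u=\sum_{k\le m}\sum_{i<j}\frac{u_iu_j}{\sqrt{v_{ij}}}(A_{G_k}-A_{H_k})_{ij},$$

and let $N_u$ be the sum of the squares of these terms. Reject if $Z_u^2>6nN_u$ for some $u$.

Under the null, the terms have independent fair signs given their moduli. By Hoeffding's inequality, the level is at most $2\cdot9^ne^{-3n}$.

Under the alternative, some $u$ in the net has $|\mathbb EZ_u|\ge m\theta\sqrt{n-1}/4$. Also $\operatorname{Var}Z_u\le\mathbb EN_u\le m$, since $P_e+Q_e\le2v_e$. The Chebyshev and Markov inequalities give the power. ∎

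### A.2 Upper bound in Theorem 2: searching over partitions

For a set $c$ of pairs, put $h(c)=m(\sqrt{P(c)}-\sqrt{Q(c)})^2$. Summing $h$ over the true cells gives $\mathsf H$.

**Lemma 5.** *Let $\mathcal F$ be a family of collections, each consisting of at most $N\ge1$ disjoint sets of pairs. One can detect the alternatives for which some collection in $\mathcal F$ has $\sum_ch(c)\ge K(N+\log|\mathcal F|)$, with level $0.01$.*

*Proof.* Let $X_c,Y_c$ be the edge counts of the two populations in $c$, and put $\chi_c=(X_c-Y_c)^2/(X_c+Y_c)$.

Under the null, condition on all the matrices $A_{G_k}+A_{H_k}$. Within a collection, the differences $X_c-Y_c$ are then independent sums of at most $X_c+Y_c$ fair signs. Hence $\mathbb E\exp(\sum_c\chi_c/4)\le2^{N/2}$. Rejecting when some collection has $\sum_c\chi_c>4(N+\log(100|\mathcal F|))$ therefore gives level $0.01$.

For the power, $\chi_c\ge(\sqrt{X_c}-\sqrt{Y_c})^2$ implies

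$$h(c)\le3\chi_c+3(\sqrt{X_c}-\sqrt{\mathbb EX_c})^2+3(\sqrt{Y_c}-\sqrt{\mathbb EY_c})^2.$$

Each of the last two squares has mean at most one, because $(\sqrt X-\sqrt{\mathbb EX})^2\le(X-\mathbb EX)^2/\mathbb EX$. Apply Markov's inequality to their sum over the collection. ∎

**Lemma 6.** *Let $X\sim\mathrm{Bin}(k,p)$ and $Y\sim\mathrm{Bin}(k,q)$ be independent. Put $\nu=\mathbb E\operatorname{sign}(X-Y)$ and $\pi=\mathbb P(X\ne Y)$. Then*

$$\pi\ge|\nu|\ge\nu^2/\pi\gtrsim\min\{1,k(\sqrt p-\sqrt q)^2\}.$$

*Proof.* Only the last inequality needs an argument. Assume $p>q$, and put $\mu=k(p-q)$, $\lambda=k(p+q)$ and $s=\sqrt{1+\lambda}$. Binomial laws have a monotone likelihood ratio, so $\nu$ equals the total variation distance between the laws of $(X,Y)$ and $(Y,X)$. Thus, for every integer $j$,

$$\nu\ge\mathbb P(X>j)-\mathbb P(Y>j)=k\int_q^p\mathbb P(\mathrm{Bin}(k-1,x)=j)\,dx.$$

Sum over the at most $7s$ integers within $3s$ of $(k-1)q$. For $q\le x\le q+\min\{\mu,s\}/k$, these integers have total probability at least $3/4$, by Chebyshev's inequality. Hence $\nu\gtrsim\min\{1,\mu/s\}$. Now use $\pi\le\min\{1,\lambda\}$ and $\mu^2/\lambda\ge k(\sqrt p-\sqrt q)^2$. ∎

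For $m\ge2$, take two disjoint halves of each population, of size $\lfloor m/2\rfloor$. Let $\sigma_c,\sigma'_c\in\{-1,0,1\}$ be the signs of $X_c-Y_c$ computed on the two halves. They are independent and identically distributed. Write $\nu_c=\mathbb E\sigma_c$ and $\pi_c=\mathbb P(\sigma_c\ne0)$.

**Lemma 7.** *Let $m\ge2$. Let $\mathcal Z$ be a family of partitions with at most $N$ cells each, and put $\Lambda=\log(100|\mathcal Z|)$. One can detect the alternatives that are constant on the cells of a member of $\mathcal Z$ and satisfy $\mathsf H\ge K(\Lambda+N^{3/4}\Lambda^{1/4})$.*

*Proof.* First, reject if some partition has $\sum_c\sigma_c\sigma'_c>\sqrt{2N\Lambda}$. By Hoeffding's inequality, this has level $0.01$. It has the required power unless the true cells satisfy $\sum_c\nu_c^2\lesssim\sqrt{N\Lambda}$.

In that case, Lemma 6 and the Cauchy–Schwarz inequality give

$$\sum_{c:\,h(c)\le1}h(c)\lesssim\sum_c|\nu_c|\lesssim N^{3/4}\Lambda^{1/4}.$$

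So the cells with $h(c)>1$ carry at least half of $\mathsf H$. By Lemma 6 again, their number is at most $N_0=\min\{N,\lceil K_1\sqrt{N\Lambda}\rceil\}$.

Also run the test of Lemma 5 on all collections of at most $N_0$ cells of a member of $\mathcal Z$. It has the required power because

$$N_0+\log|\mathcal F|\lesssim\Lambda+N_0\log(eN/N_0)\lesssim\Lambda+\sqrt{NN_0}\lesssim\Lambda+N^{3/4}\Lambda^{1/4}.\qquad∎$$

Apply Lemma 7 first to all partitions with at most $r$ blocks, and then to the single partition into singletons. By (1),

$$m\theta_*^2\lesssim L\big(1+(r^2/n)^{3/4}\big),\qquad m\theta_*^2\lesssim\sqrt n.\tag{3}$$

### A.3 Upper bound in Theorem 2: screening

Put $B=r^2+n\sqrt r$. We show that one can detect $\mathsf H\ge KL^7\sqrt{nB}$ in $\mathcal M_r$. By (1), this gives

$$m\theta_*^2\lesssim L^7\big(r^{1/4}+r/\sqrt n\big).\tag{4}$$

The statistic is a sum of products $\sigma_e\sigma'_e$ over single pairs. We first discard the pairs that would inflate its variance.

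Let $J=\lceil8L\rceil$ and $\varepsilon=1/(100J)$, and form *training graphs* as follows.

- Independently place each pair with $\sigma_e\ne0$ in at most one of $U_0,U_1,U_1',\dots,U_J,U_J'$, choosing each with probability $\varepsilon$.
- Independently place each pair with $\sigma'_e\ne0$ in $U_0'$ with probability $\varepsilon$.

A pair is *fresh* if it lies in no training graph. Each training graph has law $\mathrm{IER}(x)$, where $x_e=\varepsilon\pi_e$ is constant on true cells. Conditionally on any of the other training graphs, its edges remain independent, with probabilities at most $2x_e$. We write $U(S)$ for the number of edges of $U$ in $S$.

The training graphs are dependent. We handle this by an inequality in the style of Finner (1992).

**Lemma 8.** *Let the vectors $(Z_{e1},\dots,Z_{eJ})$ take finitely many values and be independent over $e$. Suppose that at most one coordinate of each vector is nonzero, and that $\mathbb P(Z_{ej}\ne0)=a_e\le1/(6J)$. Then nonnegative functions $f_j$ of $(Z_{ej})_e$ satisfy*

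$$\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}.$$

*Proof.* By integrating out one $e$ at a time, it suffices to treat a single $e$, with $a=a_e>0$. By continuity and scaling, assume $f_j(0)=1$. Put $z_j=a(\mathbb E[f_j\mid Z_j\ne0]-1)\ge-a$. The left side is $1+\sum_jz_j$, while

$$\mathbb Ef_j^2\ge1+2z_j+z_j^2/a\ge1+2z_j+6z_j^2.$$

The last expression is at least $e^{2z_j}$ if $z_j\le1$, and at least $(1+2z_j)^2$ if $z_j>1$. Let $w$ and $w'$ be the sums of the $z_j$ in these two classes. Since $w\ge-1/6$, the right side of the lemma is at least $(1+w)(1+2w')\ge1+w+w'$. ∎

**Lemma 9 (Screening).** *For each $p\ge B/n^2$, one can compute a set $F_p$ of pairs, from the training graphs and independent randomness, such that the following hold with probability $1-o(1)$, uniformly over $\mathcal M_r$:*

*(a) $\sum_{e\in F_p}x_e^2\lesssim L^3n^2p^2$;*

*(b) only $O(L^3B/p)$ fresh pairs with $x_e\le p$ lie outside $F_p$.*

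*Proof.* Fix a true partition $z^*$.

**Step 1: a preliminary set.** Write $U=U_1$ and $U'=U_1'$. For each partition $z$ with at most $r$ blocks, define an array $g^z$ on each of its cells $c$ by rounding $(2U(c)+10L)/|c|$ up to a power of two. There are $O(L)$ possible values. By (2), with probability $1-O(n^{-3})$, the array $g^*=g^{z^*}$ satisfies $x_e\le g_e^*\le8x_e+40L/|c|$ on every true cell $c$. Consequently,

$$g^*(S)\le8x(S)+40Lr^2\quad\text{for every set }S\text{ of pairs}.\tag{5}$$

Put $q=2048p$ and define

$$F(z)=\{e\notin U:g_e^z\le q\},\qquad S(z,z',\tau)=\{e\in F(z):g_e^{z'}=\tau\},$$

$$R(z,z')=\{e\notin U:g^z_e>q,\ g_e^{z'}\le q/128\}.$$

Given $U$, there are $O(Ln^{2n})$ such sets, and $U'$ has edge probabilities in $[x_e,2x_e]$ outside $U$. By (2), with probability $1-O(n^{-3})$, each of these sets $S$ satisfies

$$x(S)\le2U'(S)+6nL,\qquad U'(S)\le4x(S)+3nL.\tag{6}$$

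Let $T=48nL+40Lr^2$. Call $z$ *admissible* if, for all $z'$ and $\tau$,

$$U'(S(z,z',\tau))\le4q|S(z,z',\tau)|+3nL,\qquad q|R(z,z')|\le16U'(R(z,z'))+T.$$

By (5) and (6), $z^*$ is admissible. Choose an admissible $z$ uniformly at random and set $F^1=F(z)$. If there is none, set $F^1=\emptyset$. We derive two properties of $F^1$.

First, let $R=R(z,z^*)$. Then

$$q|R|\le64x(R)+2T\le q|R|/2+2T,$$

so $|R|\le4T/q$. A pair with $x_e\le p$ and $g_e^*>q/128=16p$ lies in a true cell of size less than $5L/p$. There are at most $5Lr^2/p$ such pairs. Thus $F^1$ omits only $O(LB/p)$ pairs with $e\notin U$ and $x_e\le p$.

Second, let $S_\tau=S(z,z^*,\tau)$. These sets partition $F^1$, and $x(S_\tau)\le8q|S_\tau|+12nL$. Let $\mathcal G$ be the union of those with $x(S_\tau)\le16q|S_\tau|$. Each remaining set has $x(S_\tau)\le24nL$, so $x(F^1\setminus\mathcal G)\lesssim nL^2$. Since $x_e\le\tau$ on $S_\tau$, (5) gives

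$$\sum_{e\in\mathcal G}x_e^2\le16q\,g^*(\mathcal G)\le16q(128qn^2+40Lr^2)\lesssim Ln^2p^2.$$

**Step 2: passing to whole cells.** Repeat Step 1 on each $(U_j,U_j')$, with independent random choices, to obtain $F^1,\dots,F^J$. Let $F^\cap$ and $F^\cup$ be their intersection and union.

Step 1 is equivariant under vertex permutations. The permutations preserving each true block act transitively on each true cell. Hence $\mathbb P(e\in F^1)$ is constant on true cells, and

$$W=\{e:\mathbb P(e\in F^1)\ge1/2\}$$

is a deterministic union of true cells.

Apply Lemma 8 with $Z_{\cdot j}$ recording membership in $U_j$ or $U_j'$, and with $f_j=\mathbb P(e\in F^j\mid U_j,U_j')$ or its complement. This gives $\mathbb P(e\in F^\cap)\le2^{-J/2}$ for $e\notin W$, and $\mathbb P(e\notin F^\cup)\le2^{-J/2}$ for $e\in W$. So, with probability $1-o(1)$,

$$F^\cap\subseteq W\subseteq F^\cup.\tag{7}$$

Summing the bounds of Step 1 shows that $F^\cap$ omits $O(L^2B/p)$ fresh pairs with $x_e\le p$. It also gives a decomposition

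$$F^\cup=\mathcal G\cup\mathcal B,\qquad\sum_{e\in\mathcal G}x_e^2\lesssim L^2n^2p^2,\qquad x(\mathcal B)\lesssim nL^3.\tag{8}$$

**Step 3: deleting vertices.** For $A\subseteq V$, let $\psi(A)$ count the vertices $j\notin A$ that are joined to $A$ both in $U_0\cap F^\cup$ and in $U_0'\cap F^\cup$. Put $\kappa=np/\sqrt r\ge1$. Search for a set $V_0\subseteq V$ and weights $y_i\ge0$ such that

$$|V_0|\le K_1nL^3/\kappa,\qquad y(V)\le K_1L^2n^2p^2,$$

$$\psi(A)\le K_1|A|\big(\kappa L+y(A)\big)\quad\text{for all }A\subseteq V\setminus V_0.\tag{9}$$

We claim that a solution exists with probability $1-o(1)$. Condition on everything used in Step 2, and take

$$y_i=\sum_{j:\,ij\in\mathcal G}x_{ij}^2,\qquad V_0=\Big\{i:\sum_{j:\,ij\in\mathcal B}x_{ij}>\kappa\Big\}.$$

The first two requirements follow from (8). For $A\subseteq V\setminus V_0$, let $t_j$ and $t_j'$ be the sums of $x_{ij}$ over $i\in A$ with $ij\in\mathcal G$ and $ij\in\mathcal B$, respectively. Then $\psi(A)$ is a sum of independent indicators with mean at most

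$$\sum_j\min\{1,4(t_j+t_j')^2\}\lesssim\sum_j(t_j^2+t_j')\le|A|\,y(A)+|A|\kappa.$$

Use (2) with $t=2|A|L$ and take a union bound over nonempty $A$. This proves the claim.

Now fix any solution $(V_0,y)$, and let $F_p$ consist of the pairs of $F^\cap$ with no endpoint in $V_0$. If there is no solution, let $F_p=\emptyset$. The deletion removes at most $n|V_0|\lesssim L^3n\sqrt r/p$ pairs, which proves (b).

**Step 4: proof of (a).** Pairs with $x_e\le p$ contribute at most $n^2p^2$. Since $p\ge1/n$, the others fall into $O(L)$ ranges $x_e\in(\tau/2,\tau]$, with $\tau\le1$ a power of two.

Fix such a $\tau$ and a true block $A_0$ of size $a$. Let $I$ be the union of the true blocks of size at least $a$ whose cell with $A_0$ is nonempty, lies in $W$, and has $x$ in this range. Put $b=|I|$ and $\gamma=b\tau^2$. Charge each pair of $F_p$ to an endpoint in the smaller block. By (7), the pairs in this range that are charged to $A_0$ contribute at most $|A_0\setminus V_0|\gamma$. We may assume $b>0$, and then $b\ge a$.

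Let $A\subseteq A_0$ have size $s$, where $1\le s\le\min\{\lceil a/2\rceil,1/\tau\}$. Then $|I\setminus A|\ge b/3$, because $A_0\subseteq I$ is possible only when $a\ge2$. Each $j\in I\setminus A$ is joined to $A$ in both $U_0$ and $U_0'$ with probability at least $(s\tau/4)^2$, independently over $j$.

The set $I$ is deterministic, so we can apply (2) without conditioning, with a union bound over $A$ and $\tau$. By (7), all these vertices are counted in $\psi(A)$. Thus, with probability $1-o(1)$, every such $A$ satisfies

$$s^2\gamma/48\le2\psi(A)+4sL.$$

If $A$ also avoids $V_0$, then (9) yields

$$s\gamma\le K_2\big(\kappa L+y(A)\big).\tag{10}$$

Let $A'=\{i\in A_0\setminus V_0:y_i\le\gamma/(2K_2)\}$. If $A'$ is nonempty, apply (10) to a subset of $A'$ of size $s=\min\{\lceil|A'|/2\rceil,1/\tau\}$. This gives $s\gamma\lesssim\kappa L$, and there are two cases.

- If $s=\lceil|A'|/2\rceil$, then $|A'|\gamma\lesssim\kappa L$.
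- If $s=1/\tau$, then $b\tau\lesssim\kappa L$, so $|A'|\gamma\le(b\tau)^2\lesssim\kappa^2L^2$.

Every other vertex $i\in A_0\setminus V_0$ has $\gamma\lesssim y_i$. Hence

$$|A_0\setminus V_0|\gamma\lesssim y(A_0)+\kappa^2L^2.$$

Summing over blocks and ranges gives $O\big(L(y(V)+r\kappa^2L^2)\big)=O(L^3n^2p^2)$. ∎

*Proof of (4).* For each power of two $p\in[B/n^2,n^3]$, let $Z_p$ be the sum of $\sigma_e\sigma_e'$ over the fresh pairs of $F_p$. Let $N_p$ be the number of nonzero terms. Reject if $Z_p>\sqrt{2LN_p}$ for some $p$. The training graphs use only $|\sigma|$ and $|\sigma'|$, so Hoeffding's inequality bounds the level by $O(L/n)$. Also reject if the test of Lemma 5, applied to single pairs, rejects.

Let $\mathsf H\ge KL^7\sqrt{nB}$. The second test has the required power unless $h(e)\lesssim L$ for all $e$. In that case Lemma 6 gives $\sum_e\nu_e^2/\pi_e\gtrsim\mathsf H/L$. Pairs with $|\nu_e|\le n^{-2}$ contribute at most one to this sum. Divide the others into $O(L^2)$ classes, according to the dyadic ranges of $|\nu_e|$ and $\pi_e$. Some deterministic class $E$, on which $\pi_e\in(\pi_0/2,\pi_0]$, satisfies

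$$\mathsf H_1:=\sum_{e\in E}\nu_e^2/\pi_e\ge L^4\sqrt{nB},\qquad|E|\pi_0\ge\mathsf H_1.$$

Let $p$ be $\pi_0+K_1L^3B/|E|$ rounded up to a power of two, with $K_1$ large relative to the constant in Lemma 9(b). Then

$$np\lesssim\pi_0\big(n+L^3nB/\mathsf H_1\big)\lesssim\pi_0\mathsf H_1/L^4.$$

Pairs are fresh independently, each with probability at least $24/25$, and $|E|\to\infty$. By Lemma 9(b), with probability $1-o(1)$, at least half of $E$ is fresh and lies in $F_p$.

Condition on the training graphs and on $F_p$. For a fresh pair, the means of $\sigma_e$ and $\sigma_e'$ have the form $\nu_e(1-a)/(1-a\pi_e)$ with $a\le1/25$. The terms of $Z_p$ are therefore independent, have means at least $\nu_e^2/2$, and are nonzero with probability at most $\pi_e^2$. By Lemma 9(a),

$$\mathbb EZ_p\gtrsim\pi_0\mathsf H_1,\qquad\operatorname{Var}Z_p\le\mathbb EN_p\lesssim L^5n^2p^2\lesssim(\pi_0\mathsf H_1)^2/L^3.$$

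The Chebyshev and Markov inequalities give power $1-o(1)$. ∎

Together, (3) and (4) prove the upper bounds in Theorem 2.

### A.4 Lower bound in Theorem 2

**Poisson reduction.** Suppose that we observe independent counts $X_e\sim\mathrm{Poi}(\alpha_e)$ and $Y_e\sim\mathrm{Poi}(\beta_e)$. Assign each counted point to one of $m$ graphs uniformly at random, and merge multiple edges. This simulates our experiment with $P_e=1-e^{-\alpha_e/m}$ and $Q_e=1-e^{-\beta_e/m}$, so lower bounds for the counts suffice. If $\alpha_e,\beta_e\le m\log2$, then $P_e-Q_e$ has the sign of $\alpha_e-\beta_e$, and

$$\frac{|P_e-Q_e|}{\sqrt{v_e}}\asymp\frac{|\alpha_e-\beta_e|}{\sqrt{m(\alpha_e+\beta_e)}}.\tag{11}$$

We construct null and alternative priors that lie in the respective hypotheses with probability $1-o(1)$. If the likelihood ratio of the two mixtures has second moment at most $5/4$, their total variation distance is at most $1/4$. Every test then has total error at least $3/4-o(1)$.

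**Two blocks.** We start with a standard argument, of the kind used by Ghoshdastidar et al. (2020). Draw independent fair signs $u_i$. Compare $\alpha_{ij},\beta_{ij}=\varepsilon(1\pm u_iu_j)/n$ with $\alpha_{ij}=\beta_{ij}=\varepsilon/n$, where $\varepsilon$ is now a small constant. The second moment is at most $\mathbb Ee^{\varepsilon g^2}\le(1-2\varepsilon)^{-1/2}$, where $g$ is a normalised sum of $n$ signs. By (11),

$$m\theta_*^2\gtrsim1\qquad\text{for all }m\ge1,\ r\ge2.\tag{12}$$

This settles the case $r\le32\sqrt n$.

**The common setting.** For $r>32\sqrt n$, put

$$k=\lfloor r/16\rfloor,\qquad\ell=\lfloor n/(2k)\rfloor,\qquad d=k/\ell.$$

Then $k\ge\sqrt n$, $k\ge\ell\ge8$ and $d\asymp r^2/n$. Take $k$ left groups and $k$ right groups, each of $\ell$ vertices. A *tile* is the set of $\ell^2$ pairs between a left group and a right group.

Give each tile an independent random type $(\lambda,\mu)$ with $|\mu|\le\lambda\le1$, and give each vertex an independent fair sign $u_i$. On the tile, set

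$$\alpha_{ij},\beta_{ij}=\frac{\lambda\pm\mu u_iu_j}{2\ell^2}.$$

All other intensities are zero. The null prior is the same with $\mu$ replaced by zero. At most $4k+1$ blocks are used. Using the left and right parts of $u$ as test vectors gives

$$\theta\ge\frac1{k\ell\sqrt n}\sum_{i\text{ left},\,j\text{ right}}u_iu_j\frac{P_{ij}-Q_{ij}}{\sqrt{v_{ij}}}.\tag{13}$$

Represent the data in a tile as a randomly ordered list of $t$ points. Each point has a position, which is a pair, and a mark $\pm1$ indicating its population. The list of positions has the same law under both hypotheses. The marks are fair under the null. Under the alternative, the mark of a point at $ij$ has mean $\rho u_iu_j$, where $\rho=\mu/\lambda$.

Given $u$, the likelihood ratio of the tile therefore has the form

$$\sum_{S\subseteq[t]}a_S\prod_{s\in S}\text{mark}(s)\,u_{i(s)}u_{j(s)}.$$

The coefficients depend only on the positions, with $a_\emptyset=1$ and $|a_S|\le1$.

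Let $\tilde u$ be an independent copy of $u$, and put $\xi_{ij}=u_i\tilde u_iu_j\tilde u_j$. The second moment is $\mathbb E\prod_{\text{tiles}}M$, where

$$M=\mathbb E_{\text{positions}}\sum_Sa_S^2\prod_{s\in S}\xi_{i(s)j(s)}\ \geq 0.\tag{14}$$

The average of $\xi$ on tile $(a,b)$ is $\bar\xi=g_ag'_b/\ell$. Here the $g_a$ and $g_b'$ are independent normalised sums of $\ell$ signs. In particular, their squares are at most $\ell$.

**First construction: $m\theta_*^2\gtrsim\sqrt d$.** This adapts the mixture of heavy and light elements from closeness testing. Let $\delta^2=\varepsilon/d$, with $\varepsilon$ a small constant. Choose the types $(\delta,\delta)$ and $(1,0)$ with equal probability. With probability $1-o(1)$, at least a third of the tiles have the first type. Then (11) and (13) give $m\theta^2\gtrsim d\delta\asymp\sqrt d$.

For $S\ne\emptyset$, the coefficient $a_S$ is the posterior probability $w_t$ of the first type. Bayes' formula gives $\mathbb P(t)w_t^2\lesssim\delta^{2t}/t!$. Hence

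$$M=1+\sum_{t\ge1}\mathbb P(t)w_t^2\big((1+\bar\xi)^t-1\big)\le\exp(A\bar\xi+K\delta^4\bar\xi^2),$$

where $0\le A\lesssim\delta^2$ is the same for every tile. Put $\Gamma=k^{-1/2}\sum_ag_a$, and define $\Gamma'$ likewise. The exponent summed over tiles is at most

$$K\varepsilon(\Gamma^2+\Gamma'^2)+\frac{K\varepsilon^2}k\sum_a(g_a^4+g_a'^4).$$

Since $g_a^4/k\le g_a^2$, we have $\mathbb E\exp(2K\varepsilon^2g_a^4/k)\le1+O(\varepsilon^2/k)$. By the Cauchy–Schwarz inequality, the second moment is $1+O(\varepsilon)$. This proves the bound, including the lower bound for $r=n$.

**Second construction.** If $k>\ell^2$, then $\sqrt d\ge k^{1/4}$ and the first construction suffices. Assume $k\le\ell^2$. We prove

$$m\theta_*^2\gtrsim L^{-7}\min\{d^{3/4},k^{1/4}\}.\tag{15}$$

Put $D=\lceil L\rceil$, $\varepsilon=D^{-20}$ and $\delta=D^{-5}\min\{d^{-1/4},k^{1/4}/d\}$. Then

$$\delta^4\le\varepsilon/d,\qquad\delta^4\le\varepsilon k/d^4.\tag{16}$$

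*Types.* We use Poisson moment matching, as in Wu and Yang (2016). Choose $j$ uniformly from $\{-D,\dots,D\}$, and set

$$\lambda=\delta+\frac{j^2}{2D^2},\qquad\mu=\delta(-1)^je^{\lambda-1}\binom{2D}{D+j}\Big/\binom{2D}D.$$

Then $|\mu|\le\delta\le\lambda\le1$. A finite difference of order $2D$ annihilates polynomials of lower degree, so

$$\mathbb E[\rho\lambda^se^{-\lambda}]=0\qquad\text{for }1\le s\le D.\tag{17}$$

The sequence $\omega_s=\mathbb E[\lambda^se^{-\lambda}]$ is decreasing and log-convex, and $\omega_2\gtrsim1$. Thus, for $s\ge2$,

$$\frac{\mathbb E[\rho^2\lambda^se^{-\lambda}]}{\omega_s}\le\delta^2\frac{\omega_{s-2}}{\omega_s}\le\delta^2\frac{\omega_0}{\omega_2}\lesssim\delta^2.\tag{18}$$

*Decoys.* Under both hypotheses, independently choose $\mathrm{Poi}(1/k)$ uniformly random pairs in each tile. Each choice adds $1/2$ to both intensities of that pair. With probability $1-o(1)$, there are at most $2k$ decoys and they are distinct. Making their endpoints singleton blocks gives at most $8k+1\le r$ blocks, so the model lies in $\mathcal M_r$.

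*Separation.* With probability $1-o(1)$, a fraction $\gtrsim1/D$ of the terms in (13) belong to tiles with $j=0$ and are not decoys. By (11), each such term is $\gtrsim\sqrt\delta/(\ell\sqrt m)$. Every negative term has modulus $\lesssim\delta D/(\ell\sqrt m)$. Since $\sqrt\delta D^2\to0$, the positive terms dominate, and $m\theta^2\gtrsim d\delta/D^2$. This is the order claimed in (15). It remains to bound the second moment.

*The coefficients.* Each decoy produces $\mathrm{Poi}(1)$ points with fair marks. Remove the points of all decoys that do not produce exactly two. By Poisson thinning, the removed points are independent of the rest and have the same law under both hypotheses. It therefore suffices to bound the distance between the remaining data.

A tile now contains $\mathrm{Poi}(\lambda)$ *ordinary* points and $\mathrm{Poi}(\eta)$ *doubles*, where $\eta=1/(2ek)$. A double consists of two points with independent fair marks at one uniformly random position. Formula (14) still holds, with

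$$a_S=\mathbb E\big[\rho^{|S|}\mathbf 1\{\text{all points of }S\text{ are ordinary}\}\mid\text{positions}\big].$$

An *explanation* of a list specifies which points are ordinary, and matches the others into doubles with equal positions. The joint probability of the list and an explanation with $s$ ordinary points and $s'$ doubles is

$$\frac{e^{-\eta}}{t!}\,\omega_s\,(2\eta)^{s'}\,\ell^{-2(s+s')}.\tag{19}$$

Given the explanation, the law of the type is tilted by $\lambda^se^{-\lambda}$. By (17), $a_S=0$ whenever $|S|=1$ and $t\le D$. By (18),

$$|a_S|\lesssim\delta^2\,\mathbb P(S\text{ is ordinary}\mid\text{positions})\qquad\text{for }|S|\ge2.\tag{20}$$

We divide the remaining terms of $M-1$ into three classes. Every fixed exponential moment of $t$ is bounded by an absolute constant.

*(i) Lists with $t>D$.* These contribute at most $\mathbb E[2^t\mathbf 1\{t>D\}]\lesssim e^{-3D}\le n^{-3}$.

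*(ii) Sets $S$ containing two points at the same position.* Consider the explanations in which two given coincident points are both ordinary. Turning these points into a double is an injective map, and it multiplies (19) by at least $2\eta\ell^2$. So their posterior probability of both being ordinary is at most $1/(2\eta\ell^2)$. Apply this bound to one factor in the square of (20). The total contribution is

$$\lesssim\frac{\delta^4}{\eta\ell^2}\,\mathbb E\big[2^t\cdot\#\{\text{coincidences of two ordinary points}\}\big]\lesssim\frac{\delta^4k}{\ell^4}.$$

*(iii) Sets $S$ with $q\ge2$ points at distinct positions, where $t\le D$.* Let $e_q$ be the mean product of $\xi$ over $q$ distinct uniformly random positions of the tile. The law of the list and the coefficients $a_S$ are invariant under permutations of the $\ell^2$ positions. These terms therefore sum to $\sum_{q=2}^DA_qe_q$, where the $A_q\ge0$ are the same for all tiles and do not depend on $\xi$. By (20), $\sum_qq^2A_q\lesssim\delta^4$.

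Drawing one further independent position gives

$$\bar\xi\,e_q=\frac q{\ell^2}e_{q-1}+\Big(1-\frac q{\ell^2}\Big)e_{q+1}.$$

In particular, $e_2=(\bar\xi^2-\ell^{-2})/(1-\ell^{-2})$. Put $\zeta=\max\{|\bar\xi|,1/\ell\}$. For $q\le D\le\ell^2/2$, the recursion gives

$$|e_{q+1}|\le2\zeta|e_q|+2q\zeta^2|e_{q-1}|.$$

Starting from $|e_q|\le1$, we obtain successively $|e_q|\lesssim q\zeta$ for $q\ge1$, then $|e_q|\lesssim q\zeta^2$ for $q\ge2$, and then $|e_q|\lesssim q^2\zeta^3$ for $q\ge3$.

Combining the three classes, for some $0\le A\lesssim\delta^4$ common to all tiles,

$$M-1\le A(\bar\xi^2-\ell^{-2})+K\delta^4|\bar\xi|^3+K\big(\delta^4\ell^{-3}+\delta^4k\ell^{-4}+n^{-3}\big).\tag{21}$$

*Summing over tiles.* By (16) and $k\le\ell^2$, the last term of (21) sums to $O(\varepsilon+1/n)$. Put $\chi=\sum_a(g_a^2-1)$, and define $\chi'$ likewise. Then

$$\sum_{\text{tiles}}(\bar\xi^2-\ell^{-2})=\frac{\chi\chi'+k\chi+k\chi'}{\ell^2},\qquad\sum_{\text{tiles}}|\bar\xi|^3\le\frac k{2\ell^3}\sum_a(g_a^6+g_a'^6).$$

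Define

$$R=\min\{\chi^2/k,|\chi|\}+\ell^{-2}\sum_ag_a^6,$$

and let $R'$ be its independent counterpart for the right groups. Since $|\chi|\le k\ell$, we have $\chi^2/(k\ell)\le R$. Since $\ell\ge\sqrt k$, we have $|\chi|/\ell\le1+R$. With $\delta^4\le\varepsilon\ell/k$, (21) now gives

$$\prod_{\text{tiles}}M\le\exp\{o(1)+K\varepsilon(R+R')\}.$$

Let $c>0$ be a small absolute constant. Bernstein's inequality for the uniformly subexponential variables $g_a^2-1$ gives $\mathbb E\exp(2c\min\{\chi^2/k,|\chi|\})\lesssim1$. Also $g_a^6/\ell^2\le g_a^2$, so $\mathbb E\exp(2cg_a^6/\ell^2)\le1+O(\ell^{-2})$. As $k\le\ell^2$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{cR}\lesssim1$.

By Jensen's inequality, $\mathbb Ee^{K\varepsilon R}\le(\mathbb Ee^{cR})^{K\varepsilon/c}\to1$. Hence the second moment tends to one, which proves (15).

Finally, the maximum of $1$, $\sqrt d$ and $\min\{d^{3/4},k^{1/4}\}$ has order $\Psi(n,r)$. This completes the proof of Theorem 2. ∎

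### A.5 Proof of Theorem 3

Apply Lemma 5 to the cell collections of all partitions with at most $r$ blocks. Here $N\le r^2$ and $|\mathcal F|\le r^n$, so the test detects $\mathsf H\ge K(r^2+n\log r)$. The upper bound follows from (1).

For $r\le3$, the lower bound is (12). For $r\ge4$, we use the observation of Ghoshdastidar et al. (2020) that a single graph cannot reveal independent randomisation of its edge probabilities. Take disjoint vertex sets $I,I'$. Let $Q_e=1/4$ for all $e$. Between $I$ and $I'$, draw $P_e$ independently and uniformly from $\{1/8,3/8\}$, and let $P_e=1/4$ elsewhere. Under this prior, $(G,H)$ has exactly the law of two independent $G(n,1/4)$ graphs.

Between $I$ and $I'$, the standardised differences $(P_e-Q_e)/\sqrt{v_e}$ are independent and uniform on $\{-19^{-1/2},27^{-1/2}\}$. Their mean is nonzero. Use the normalised indicators of $I$ and $I'$ as test vectors. If $|I||I'|\to\infty$, Chebyshev's inequality gives

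$$\theta^2\gtrsim|I||I'|/n\qquad\text{with probability }1-o(1).$$

We make two choices of these sets.

- Let $|I|=\lfloor\log_2(r/2)\rfloor$ and $I'=V\setminus I$. Make the vertices of $I$ singleton blocks, and group those of $I'$ by their vectors $(P_{ij})_{i\in I}$. This uses at most $|I|+2^{|I|}\le r$ blocks and gives $\theta^2\gtrsim\log r$.
- If $r\ge\sqrt n$, let $|I|=|I'|=\lfloor(r-1)/2\rfloor$. Make all their vertices singleton blocks, and put the remaining vertices in one block. This gives $\theta^2\gtrsim r^2/n$.

For the better choice, $\theta^2\gtrsim\log r+r^2/n$ with prior probability $1-o(1)$. The average power of any test under the prior equals its rejection probability at $P=Q=1/4$. Hence some alternative with this separation has power at most the level plus $o(1)$. ∎
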